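# Locating the Ideal Apple With Two Cubes: A Short Convergence Proof for Non-Summable Gains

Claude

*Autonomous unpublished manuscript*

***Abstract*— Kingston and Egerstedt gave an observer that estimates an ideal point in $\mathbb{R}^q$ from noiseless pairwise comparisons. They asserted that it converges in probability, for any gains in $(0,2)$, when the compared points are i.i.d. with a density that is positive near the ideal. Under the same sampling assumption, we give a short proof of convergence, almost surely and in mean, for all gains in $(0,2]$ whose sum diverges. The proof uses an expanded square, two cubes in each orthant, and a telescoping sum. It needs no compactness, continuity argument, or martingale theorem. We also show that with summable gains the observer almost surely fails to converge to the ideal unless it starts there. The short proof therefore covers every case in which the original assertion is true.**

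## I. INTRODUCTION

Suppose that a person has a perfect apple in mind, but will only ever tell us which of two apples comes closer to it. Can we find the perfect apple while remembering nothing but our current guess? Kingston and Egerstedt [1] proposed a natural rule: whenever an answer contradicts the guess, move the guess toward the plane that bisects the two apples. Their main result [1, Theorem 3.1] says that the guess converges to the ideal in probability, provided that the apples are drawn independently from a density that is positive near the ideal.

In this paper, we give a short and elementary proof of that result, with one necessary correction. The observer of [1] allows any sequence of gains in $(0,2)$, but gains with a finite sum make it stop short of the ideal. We prove convergence for all the other gain sequences, including all constant ones. The proof in [1] has a corresponding gap. It argues that the error eventually falls below any positive value that it has attained, and concludes that the error tends to zero. The sequence $1+1/k$ shows that this does not follow.

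The rule is a randomized form of the relaxation method of Agmon [2] and Motzkin and Schoenberg [3], and related random schemes appear in [4], [5]. The closest rigorous results that we know concern stochastic feasibility. For a constant gain in $(0,2)$, convergence follows from theorems of Hermer, Luke, and Sturm [6, Theorems 3.6 and 3.9], or of Matias and Pentón Machado [7, Theorem 3], once one checks that only the ideal is consistent with almost every answer. Those theorems rest on invariant measures, or on supermartingales and cluster points. Combettes and Madariaga [8] treat variable gains by the latter method. These arguments identify a limit after extracting it by compactness, whereas we bound the mean error directly.

Some of our ingredients are old. The expansion of the squared error goes back to [2], [3] and also appears in [1]. The idea of waiting for the two alternatives to land in two small sets is from [1]. Charging the progress due to a positive margin against a finite budget is familiar from the perceptron [9] and from [4]. What we add is the choice of the small sets. The balls used in [1] move with the estimate, while our cubes depend only on its *orthant*. There are finitely many orthants, so a uniform bound on the progress comes for free.

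## II. PROBLEM FORMULATION

### A. Random Comparisons

Let $\bar\varphi\in\mathbb{R}^q$ be the unknown ideal feature vector, and let $\|\cdot\|$ be the Euclidean norm. (Any other inner product reduces to this one in orthonormal coordinates.) At time $k=0,1,\dots$, a question $(u_k,v_k)$ is posed. We make the same assumption as [1]:

**(A)** *The vectors $u_0,v_0,u_1,v_1,\dots$ are i.i.d., with a density $p$ that is positive on an open ball $B(\bar\varphi,r)$.*

The density need not be continuous or bounded away from zero. The answer sorts the pair into a winner $w_k$ and a loser $\ell_k$, with $\|w_k-\bar\varphi\|\le\|\ell_k-\bar\varphi\|$. Ties have probability zero, and we discard them.

### B. The Observer

Write $z_+=\max(z,0)$, and put

$$n_k=\ell_k-w_k,\qquad b_k=\tfrac12\, n_k^T(\ell_k+w_k).$$

Given an initial estimate $x_0\in\mathbb{R}^q$ and a sequence of gains $\alpha_k\in(0,2]$, the observer is

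$$x_{k+1}=x_k-t_kn_k,\qquad t_k=\alpha_k\,\frac{(n_k^Tx_k-b_k)_+}{\|n_k\|^2}. \tag{1}$$

This is the observer (7)–(10) of [1], with $x_k$ in place of $\tilde\varphi^k$ and with the signs of $n_k$ and $b_k$ both reversed.

The quantities $n_k$ and $n_k^Tx_k-b_k$ are unchanged when all points are translated together. In the proofs we therefore take $\bar\varphi=0$, so that

$$2b_k=\|\ell_k\|^2-\|w_k\|^2\ge 0. \tag{2}$$

## III. CONVERGENCE OF THE OBSERVER

### A. Non-Summable Gains

*Theorem 3.1:* Assume (A), and let the gains $\alpha_k\in(0,2]$ satisfy $\sum_k\alpha_k=\infty$. Then, for every $x_0$, the observer (1) converges to $\bar\varphi$ almost surely and in mean, and hence in probability.

*Proof:* We omit the index $k$ when discussing a single step.

1\. *No question increases the error.* If $t>0$, then $t\|n\|^2\le 2(n^Tx-b)$, because $\alpha\le2$. So, whether or not $t=0$,

$$\|x\|^2-\|x-tn\|^2=t\,\big(2n^Tx-t\|n\|^2\big)\ \ge\ 2bt\ \ge\ 0. \tag{3}$$

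2\. *A question lined up with the estimate makes definite progress.* Fix $0<\delta\le r/(3\sqrt q)$. For each sign vector $s\in\{-1,1\}^q$, define the cubes

$$C_s=\{y:\ 0<s(i)\,y(i)<\delta\ \text{ for } i=1,\dots,q\},\qquad D_s=C_s+2\delta s.$$

These finitely many cubes lie in $B(0,r)$, so

$$\mu=\min_s\ \Pr(u\in C_s,\ v\in D_s)>0.$$

Call the question *good* if $u\in C_s$ and $v\in D_s$, where $s$ is the sign vector of $x$ (zero counts as positive). In that case $w=u$, $\ell=v$, and $s(i)\,n(i)>\delta$ for every $i$. Hence

$$n^Tx\ge\delta\sum_i|x(i)|\ge\delta\|x\|,\qquad 2b=\|n\|^2+2n^Tw\ge\|n\|^2,\qquad b\le\tfrac12\|\ell\|^2\le5q\delta^2.$$

For a good question, the decrease in (3) is therefore at least

$$2bt\ \ge\ t\|n\|^2=\alpha\,(n^Tx-b)_+\ \ge\ \alpha\delta\,\big(\|x\|-5q\delta\big)_+. \tag{4}$$

3\. *The total progress is at most $\|x_0\|^2$.* Question $k$ is independent of $x_k$, so, given $x_k$, it is good with probability at least $\mu$. For $k<N$ we have $\|x_k\|\ge\|x_N\|$, and (3) and (4) give

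$$\mathbb{E}\|x_k\|^2-\mathbb{E}\|x_{k+1}\|^2\ \ge\ \mu\delta\alpha_k\,\mathbb{E}\big(\|x_k\|-5q\delta\big)_+\ \ge\ \mu\delta\alpha_k\big(\mathbb{E}\|x_N\|-5q\delta\big).$$

Summing over $k<N$ and rearranging,

$$\mathbb{E}\|x_N\|\ \le\ 5q\delta+\frac{\|x_0\|^2}{\mu\delta\sum_{k<N}\alpha_k}. \tag{5}$$

Let $N\to\infty$ and then $\delta\to0$ to obtain $\mathbb{E}\|x_N\|\to0$. Finally, $\|x_N\|$ decreases to a limit $L\ge0$ with $\mathbb{E}L\le\mathbb{E}\|x_N\|$ for all $N$. So $L=0$ almost surely. ∎

### B. Summable Gains

The proof of convergence is complete. The next result serves only to show that the condition on the gains gives nothing away.

*Proposition 3.2:* Assume (A), let the gains $\alpha_k\in(0,2]$ satisfy $\sum_k\alpha_k<\infty$, and let $x_0\ne\bar\varphi$. Then $\inf_k\|x_k-\bar\varphi\|>0$ almost surely. In particular, $x_k$ does not converge to $\bar\varphi$ in probability.

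*Proof:*

1\. *Late steps remove at most half of the error.* By (1), (2), and the Cauchy–Schwarz inequality, $\|x_{k+1}-x_k\|\le\alpha_k\|x_k\|$. Choose $K$ with $\sum_{k\ge K}\alpha_k\le\frac12$. The error is nonincreasing by (3), so the steps from time $K$ onward have total length at most $\frac12\|x_K\|$. Thus $\inf_k\|x_k\|\ge\frac12\|x_K\|$.

2\. *Almost surely, $x_K\neq0$.* Condition on $x_k=x\ne0$. If $q\ge2$, then $x_{k+1}=0$ requires $u_k-v_k$ to be parallel to $x$. This has probability zero, since $u_k-v_k$ has a density. If $q=1$, then $x_{k+1}=0$ requires $(1-\alpha_k)x+\frac12\alpha_k(u_k+v_k)=0$. This has probability zero, since $u_k+v_k$ has a density. The claim follows by induction on $k$. ∎

If $x_0=\bar\varphi$, the estimate never moves, by (3). So Theorem 3.1 and Proposition 3.2 decide the assertion of [1] for every density satisfying (A), every initial estimate, and every gain sequence in $(0,2)$.

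### C. Comparison With the Standard Route

The shortest earlier rigorous route that we know specializes the argument of [6, Section 3.3] to this problem, with a constant gain $\alpha\in(0,2)$. Let $R(x)$ be the mean squared distance from $x$ to the half-space defined by a random answer. That route has five steps:

1. Show that the squared error drops, in conditional mean, by at least $\alpha(2-\alpha)R(x_k)$.
2. Deduce that $\sum_kR(x_k)<\infty$ almost surely.
3. Prove that $R$ is continuous.
4. Extract a cluster point of each sample path, at which $R$ must then vanish.
5. Show that $R$ vanishes only at $\bar\varphi$, by exhibiting a set of separating questions of positive probability, as with the two balls of [1].

The cubes replace the construction in step 5 and make steps 3 and 4 unnecessary, along with the function $R$ itself. Step 2 becomes a finite sum of expectations.

The shorter argument also covers more gains. With variable gains, the bound in step 1 leads to the condition $\sum_k\alpha_k(2-\alpha_k)=\infty$, which excludes gains that approach $2$ quickly. Inequality (3) instead keeps the margin term $2bt$, which does not degenerate at $\alpha=2$.

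## IV. AN EXAMPLE

Consider the simulation in [1], where the features are uniform on $[-20,20]^2$, the ideal is $\bar\varphi=(17,0)^T$, and $x_0=(-15,15)^T$. Assumption (A) holds with $r=3$. Each of the following gain sequences lies in $(0,2)$.

| Gains $\alpha_k$ | $\sum\alpha_k(2-\alpha_k)$ | $\sum\alpha_k$ | Behavior of the error |
|---|---|---|---|
| $1$ | infinite | infinite | tends to $0$ almost surely |
| $1/(k+1)$ | infinite | infinite | tends to $0$ almost surely |
| $2-2^{-k}$ | finite | infinite | tends to $0$ almost surely |
| $2^{-k-2}$ | finite | $1/2$ | never falls below half its initial value |

The first row is the case simulated in [1]. The third is covered by Theorem 3.1 but not by the standard route. The fourth follows from point 1 in the proof of Proposition 3.2 with $K=0$, and it is a counterexample to convergence for unrestricted gains.

## V. CONCLUSIONS

Under assumption (A), with gains in $(0,2]$ and an initial estimate other than the ideal, the observer of Kingston and Egerstedt converges to the ideal exactly when the gains have infinite sum. No question increases the error. Moreover, as long as the error exceeds a given tolerance, each question has a fixed positive chance of reducing the squared error by a fixed multiple of the gain. Two cubes in each orthant are enough to see this.
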